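# A Short Proof of the Diaconis–Shahshahani Theorem on Sums of Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $n$ distinct directions in $\mathbb R^p$. A $C^n$ function on an open convex set is a sum of ridge functions in these directions and a polynomial of degree less than $n$ exactly when it is annihilated by every product of $n$ directional derivatives, one orthogonal to each direction. We prove this theorem of Diaconis and Shahshahani using only integration in one variable and the symmetry of mixed derivatives. Their exact representation in the plane follows.

## 1. Introduction and Statement of Results

This note gives a short proof of a representation theorem that arose from the projection pursuit regression of Friedman and Stuetzle (1981). That method fits a function of $x\in\mathbb R^p$ by a sum of *ridge functions*,

$$\sum_{r=1}^n g_r(a^r\cdot x). \tag{1.1}$$

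Diaconis and Shahshahani (1983, 1984) asked when the fit can be exact. We cite their results by the numbers in the 1983 report. Throughout, $n\ge1$, and *distinct directions* are non-zero vectors no two of which are proportional.

Write $D_v=v\cdot\nabla$. A ridge function $g(a\cdot x)$ is killed by $D_v$ when $a\cdot v=0$, so a smooth sum (1.1) is killed by a product of $n$ such operators. In the plane, one equation of this kind characterizes the sums. This is their Theorem 3.

**THEOREM 1.** *Let $f\in C^n[0,1]^2$ satisfy $\sum_{i=0}^n c_i\,\partial_x^i\partial_y^{n-i}f=0$, where*

$$\sum_{i=0}^n c_is^it^{n-i}=\prod_{r=1}^n(b_rs-a_rt)$$

*for distinct directions $(a_r,b_r)\in\mathbb R^2$. Then $f(x,y)=\sum_{r=1}^n g_r(a_rx+b_ry)$ on $[0,1]^2$, with each $g_r$ of class $C^n$.*

The report expresses the hypothesis by saying that $\sum c_iz^i$ has distinct real zeros. Its proof takes this to mean the factorization above.

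In higher dimensions a polynomial remainder is unavoidable. Their example is $x_1x_2$ on $\mathbb R^3$, which has no non-zero third derivative and is not a sum of functions of the separate coordinates. The main theorem says that nothing worse occurs. It is their Theorem 5, stated there for $\Omega=\mathbb R^3$ with the remark that it extends to $\mathbb R^p$.

**THEOREM 2.** *Let $\Omega\subset\mathbb R^p$ be non-empty, open and convex. Let $a^1,\dots,a^n$ be distinct directions, and put $\Pi^r=\{v:a^r\cdot v=0\}$. A function $f\in C^n(\Omega)$ can be written*

$$f(x)=\sum_{r=1}^n g_r(a^r\cdot x)+P(x), \tag{1.2}$$

*with $P$ a polynomial of degree less than $n$, if and only if*

$$D_{v_1}\cdots D_{v_n}f=0\qquad\text{for all } v_1\in\Pi^1,\dots,v_n\in\Pi^n. \tag{1.3}$$

*No regularity of the $g_r$ is needed to deduce (1.3). When (1.3) holds, each $g_r$ can be taken of class $C^n$ on the interval $a^r\cdot\Omega$.*

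The proof in the report is due to H. Royden. It applies an induction hypothesis to two partial derivatives of $f$, and must then assemble the two resulting representations into one. This takes three lemmas: one on uniqueness up to polynomials, one on polynomial potentials, and one that matches the ridge terms case by case. Ismailov (2020, Proposition 1.1) and Aliev (2026, Theorem 1.1) quote the theorem from the original paper, and we know of no earlier proof simpler than Royden's.

The proof below has no representations to reconcile. It keeps the order of the equation fixed and removes the restrictions $v_k\in\Pi^k$ one at a time, each by subtracting a single ridge function. When no restriction is left, the remainder is a polynomial.

Both of its ingredients have precedents. Diaconis and Shahshahani isolate one term of a sum (1.1) by differentiating away the others, as do Buhmann and Pinkus (1999). We apply the same operator before any representation is known to exist. The exchange (2.1) below is an instance of the familiar inclusion $(I\cap J)(I+J)\subset IJ$ for ideals. A similar step occurs in Conca and Herzog (2003, Lemma 3.2), whose Proposition 3.4 describes the ideal generated by the operators in (1.3). None of these results is assumed here. The contribution is the induction that combines the two devices.

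A related line of work starts from a representation with arbitrary $g_r$ and makes the $g_r$ as smooth as $f$, at the cost of a polynomial. See Aliev and Ismailov (2020), and the approach through distributions of Aliev and Isgandarli (2024), which we know from the account in Aliev (2026).

Section 2 proves Theorem 2 and deduces Theorem 1. Section 3 carries the proof over to distributions.

## 2. Proof and Discussion of Theorems 1 and 2

For $F\in C^n(\Omega)$, write

$$F[v_1,\dots,v_n]=D_{v_1}\cdots D_{v_n}F.$$

This expression is linear in each of its $n$ slots and symmetric in them. For $0\le k\le n$, consider the property

$$F[v_1,\dots,v_n]=0\quad\text{whenever } v_j\in\Pi^j\text{ for all } j\le k. \tag{$H_k$}$$

**LEMMA.** *If $F$ satisfies $(H_k)$ with $k\ge1$, then $F-g(a^k\cdot x)$ satisfies $(H_{k-1})$ for some $g\in C^n(a^k\cdot\Omega)$.*

*Proof.* Put $a=a^k$. Since the directions are distinct, for each $j\ne k$ there is $u_j\in\Pi^j$ with $a\cdot u_j=1$. Let

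$$L_k=\prod_{j\ne k}D_{u_j}.$$

By $(H_k)$, the $C^1$ function $L_kF$ has zero derivative along $\Pi^k$. As $\Omega$ is convex, $L_kF=h(a\cdot x)$ for some $h$, and restriction to segments parallel to $a$ shows that $h$ is $C^1$. Choose $g$ with $g^{(n-1)}=h$, and set $G=F-g(a\cdot x)$. Then $L_kG=0$. Also, $G$ satisfies $(H_k)$, because derivatives along $\Pi^k$ kill $g(a\cdot x)$.

Now take $v_1,\dots,v_n$ with $v_j\in\Pi^j$ for $j<k$. For each $j\ne k$ write

$$v_j=(a\cdot v_j)u_j+z_j.$$

Then $z_j\in\Pi^k$, and also $z_j\in\Pi^j$ if $j<k$. Expand $G[v_1,\dots,v_n]$ in all slots but the $k$th. The term with no $z_j$ is a multiple of $D_{v_k}L_kG=0$. Every other term has $z_j$ in some slot $j\ne k$. Show only slots $j$ and $k$, in that order, and put $c=a\cdot v_k$. Linearity and symmetry give

$$G[z_j,\,v_k]=G[z_j,\,v_k-cu_j]+c\,G[u_j,\,z_j]. \tag{2.1}$$

In both terms on the right, slot $k$ holds a vector of $\Pi^k$, and each slot $i<k$ holds $u_i$ or $z_i$, a vector of $\Pi^i$. Both therefore vanish by $(H_k)$. Hence $G[v_1,\dots,v_n]=0$. ∎

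*Proof of Theorem 2.* Condition (1.3) is $(H_n)$. Apply the lemma for $k=n,n-1,\dots,1$. The remainder $P=f-\sum g_k(a^k\cdot x)$ satisfies $(H_0)$, so all its derivatives of order $n$ vanish. By Taylor's formula it is a polynomial of degree less than $n$.

Conversely, assume (1.2) with arbitrary $g_r$, and let $v_r\in\Pi^r$. Put $\Delta_vf(x)=f(x+v)-f(x)$. These operators commute, $\Delta_{tv_r}$ kills $g_r(a^r\cdot x)$, and a product of any $n$ of them kills $P$. So for $x\in\Omega$ and small $t\ne0$,

$$0=t^{-n}\Delta_{tv_1}\cdots\Delta_{tv_n}f(x)=\int_{[0,1]^n}f[v_1,\dots,v_n]\Big(x+t\sum_r s_rv_r\Big)\,ds.$$

Letting $t\to0$ gives (1.3). ∎

**Remark on computing the $g_k$.** The operator $L_k$ kills every ridge function subtracted before step $k$. The functions constructed in the proof therefore satisfy

$$g_k^{(n-1)}(a^k\cdot x)=L_kf(x),\qquad 1\le k\le n. \tag{2.2}$$

Thus each $g_k$ can be found directly from $f$, and the constants of integration may be chosen freely.

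*Proof of Theorem 1.* Here $\Pi^r$ is spanned by $(b_r,-a_r)$, so the hypothesis is (1.3). Theorem 2 gives (1.2) on the open square.

To absorb $P$, choose linear coordinates in which every $a_r\ne0$. The ratios $\lambda_r=b_r/a_r$ are then distinct. For $d<n$, the forms $(x+\lambda_ry)^d$, $1\le r\le d+1$, have coefficient matrix $\big(\binom di\lambda_r^i\big)$, which is invertible by Vandermonde's determinant. They therefore span the forms of degree $d$. So $P$ is a sum of polynomials in the separate variables $a_rx+b_ry$, and these can be added to the $g_r$.

It remains to reach the boundary. The variable $t=a_rx+b_ry$ takes its extreme values on the square at two opposite corners, and parametrizes the diagonal joining them. Differentiating (2.2) along this diagonal shows that $g_r^{(n)}$ has finite limits at both ends. Hence $g_r$ extends as a $C^n$ function to the closed interval, and the representation holds on $[0,1]^2$ by continuity. ∎

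## 3. A Generalization

Diaconis and Shahshahani give a separate argument for distributions in the plane (their Theorem 7). The proof of the lemma covers distributions in every dimension.

For $g\in\mathcal D'(\mathbb R)$ and $a\ne0$, let $g(a\cdot x)$ denote the distribution $g\otimes1$ in linear coordinates whose first member is $a\cdot x$. It satisfies $D_v\{g(a\cdot x)\}=(a\cdot v)\,g'(a\cdot x)$. We use three standard facts; see Schwartz (1966, Chapter II).

(a) If $S\in\mathcal D'(\mathbb R^p)$ and $D_zS=0$ whenever $a\cdot z=0$, then $S=h(a\cdot x)$ for some $h\in\mathcal D'(\mathbb R)$.

(b) Every distribution on $\mathbb R$ has a primitive.

(c) A distribution on $\mathbb R^p$ whose derivatives of order $n$ all vanish is a polynomial of degree less than $n$.

**THEOREM 3.** *Let $a^1,\dots,a^n$ be distinct directions in $\mathbb R^p$. A distribution $f\in\mathcal D'(\mathbb R^p)$ satisfies (1.3) if and only if it has the form (1.2), with $g_r\in\mathcal D'(\mathbb R)$ and $P$ a polynomial of degree less than $n$. If $p=2$, one may take $P=0$.*

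*Proof.* Differentiating (1.2) gives (1.3). For the converse, repeat the proof of the lemma, obtaining $h$ from (a) and $g$ from (b). The expansion and (2.1) use only linearity and symmetry, which hold for derivatives of distributions. After $n$ steps, (c) shows that the remainder is a polynomial of degree less than $n$. When $p=2$, it is absorbed as in the proof of Theorem 1. ∎
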